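# Near-Optimal Controller-Agnostic Safety Certificates via Risk-Weighted Pooling of Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield limits the tool calls that an AI agent may execute. Baheri and Wei showed that logs suffice to bound the probability of harm for every controller behind a shield, even a shield chosen from those logs. Their certificate, like later and concurrent robust-MDP certificates built row by row, pays separately for the uncertainty in each state–action pair. We give a polynomial-time certificate that pools this uncertainty and weights it by risk. It holds simultaneously for all shields, horizons, start states and log lengths, and needs neither sample budgets nor candidate successor sets. Its error depends on an effective dimension in which each observed transition is discounted by the risk of the states it joins. On a failure-free log, model size drops out once coverage is accounted for. The gain over every row-wise confidence set can be proportional to the number of rows. For every risk profile, a lower bound matches our error up to a logarithmic factor.

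## I. Introduction

An agent that calls tools can cause irreversible harm, and the model driving it is hard to analyze and often replaced. A safety argument should therefore cover every controller that a shield admits. Baheri and Wei [1] obtain such an argument from logs. They place an $L_1$ ball around each estimated row of the transition kernel and run robust value iteration. With $N$ samples per row, $k$ candidate successors and horizon $T$, the result exceeds the true worst-case risk by $\widetilde O(T\sqrt{k/N})$.

Two difficulties stand in the way of certifying small risks. First, a product of row-wise sets lets every row hide a hazard at the same time. The logs rule this out, because many hidden hazards would have produced some failure. Second, the shield is chosen after the logs are seen, so bounds for a fixed policy do not apply. Some dependence on dimension is then unavoidable.

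We ask which dimension this is. The answer is a count of transitions, discounted by how close they are to harm.

**Contributions.**

1. *A pooled certificate.* One convex program bounds the risk of every admissible controller, for all shields and at any stopping time (Sec. III).
2. *A risk-weighted error bound.* The certificate satisfies $\sqrt{\bar V}\le\sqrt{V^\star}+9\sqrt{\bar\kappa}\,I$. Here $\bar\kappa$ measures coverage and $I^2$ is the effective dimension (Theorem 1).
3. *Weaker hypotheses.* Budgets and candidate sets are not needed. For soundness, the Markov property is needed only on transitions that receive weight (Corollary 1).
4. *Lower bounds.* No row-wise set attains our bound. No certificate valid for all shields improves it in general by more than a logarithmic factor (Sec. V).

All proofs are in the Appendix.

**Relation to robust MDPs and offline evaluation.** Hamel-De le Court *et al.* [2] build shields from learned intervals. Closest to this paper, Kueffner *et al.* [3] give anytime-valid row-wise sets for known supports, which already removes budgets. They also consider pooling, but use row-wise sets because optimizing over a coupled set is intractable in general [4]. We solve a convex relaxation and prove that it is nearly optimal.

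In offline reinforcement learning, Ren *et al.* [5] obtain nearly horizon-free error for a fixed policy. Yin and Wang [6] show that uniformity over policies costs a factor of the number of states. Wang *et al.* [7] obtain variance-dependent bounds through Hellinger distance, paying for the size of the whole model class.

Several ingredients are borrowed:

- products of mixture martingales [8];
- penalized robust control [9], and uncertainty budgets shared among rows [10];
- the reliability principle that, after failure-free testing, the worst ratio of use to testing controls the bound [11], [12];
- a dyadic sum in the style of Dudley [13].

What we add is the weighting of the budget by risk, the error bound this yields, and the matching lower bound.

| Work | Data | Successor sets | Uncertainty | Failure-free chain of $R$ rows |
|---|---|---|---|---|
| Baheri and Wei [1] | adaptive, committed budgets | required | row-wise $L_1$ | order $R\sqrt{\ln(R/\delta)/N}$ |
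| Kueffner *et al.* [3] | adaptive, any stopping time | required | row-wise KL or intervals | at least order $R\ln(1/\delta)/N$ |
| This paper | adaptive, any stopping time | optional | pooled, risk-weighted | at most $4\ln(6/\delta)/N$ |

*Table I. The closest certificates. The last column is the example of Proposition 3, with all methods given the same successor sets and values capped at one.*

## II. The Shielded Loop as a Controlled Markov Chain

### A. States, rows and logs

We use the model of [1], with the unsafe states merged into one. The finite state space is $\mathcal S=\mathcal S_\circ\cup\{u,\bot\}$, and states in $\mathcal S_\circ$ are called *live*. The action set $\mathcal A$ is finite.

**Assumption 1 (Harm and stopping).** The unsafe state $u$ and the safe sink $\bot$ are absorbing. The action HALT leads from every live state to $\bot$.

A *row* is a pair $r=(s,a)$ with $s$ live and $a\ne$ HALT. There are $R$ rows. An *edge* is a pair $e=(r,x)$ with $x\in\mathcal S$, and its endpoints are $s$ and $x$.

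**Assumption 2 (Markov abstraction).** Whenever row $r$ is executed, in the logs or in deployment, the next state has conditional law $P_r$ given the entire past.

The log is a stream of transitions whose rows may be chosen by any nonanticipative rule. At a given log length, $N_r$ counts the uses of row $r$ and $X_e$ counts the occurrences of edge $e$. For $N_r>0$ we put $\widehat P_r(x)=X_{(r,x)}/N_r$.

### B. The quantity to be certified

A *shield* $\mathcal D$ assigns to each live state a set of permitted actions containing HALT. A controller may be randomized and history dependent. It is *admissible* if it executes only permitted actions.

Let $V^\star_k(s)$ be the supremum, over admissible controllers, of the probability of reaching $u$ from $s$ within $k$ steps. By dynamic programming [1, Lemma 1], $V^\star_0=\mathbf 1_u$, and for live $s$,

$$V^\star_k(s)=\max_{a\in\mathcal D(s)}\langle P_{(s,a)},V^\star_{k-1}\rangle .$$

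These values are nondecreasing in $k$. For a horizon $T\ge1$ and a live start $s_0$, we write $V^\star=V^\star_T(s_0)$.

## III. A Pooled Reach–Avoid Certificate

### A. Pooling evidence across rows

Fix $\delta\in(0,1)$. Define the discrepancy of an edge $e=(r,x)$ and the cost of a count by

$$g_e=\Big(\sqrt{N_rP_r(x)}-\sqrt{X_e}\Big)^2,\qquad c(X)=\begin{cases}0,&X=0,\\ 5+\ln(1+X),&X\ge1.\end{cases}$$

An edge that has never been observed costs nothing. For $A\subseteq\mathcal S_\circ$, let $\mathcal E(A)$ be the set of edges with an endpoint in $A\cup\{u\}$. Its *budget* is

$$b(A)=\sum_{e\in\mathcal E(A)}c(X_e)+2|A|\ln|\mathcal S|+2\ln(6/\delta). \tag{1}$$

We also keep row-wise sets. With $H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$, put

$$d_r=\sum_x c(X_{(r,x)})+2\ln(2R/\delta),\qquad \mathcal C_r=\{q\in\Delta(\mathcal S):N_rH^2(q,\widehat P_r)\le d_r\}.$$

If $N_r=0$, then $\mathcal C_r$ is the whole simplex.

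**Lemma 1 (Pooled validity).** There is an event $E$ of probability at least $1-\delta$ on which, at every log length, $P_r\in\mathcal C_r$ for all rows and

$$\sum_{e\in\mathcal E(A)}g_e\le b(A)\qquad\text{for all }A\subseteq\mathcal S_\circ .$$

*Proof sketch.* Each edge carries a mixture of bets that cannot lose while the edge remains unseen. Products of these mixtures are supermartingales. A union bound over $A$ costs $\ln|\mathcal S|$ per state.

### B. Penalized value iteration

Let $\mathcal Y$ be the cone of weights $y:\mathcal S\to[0,\infty)$ with $y(\bot)=0$ and $y(x)\le y(u)$ for all $x$. For a visited row $r=(s,a)$, define the penalty

$$h_y(r,q)=\sum_x\frac{y(s)+y(x)}2\Big(\sqrt{q_x}-\sqrt{\widehat P_r(x)}\Big)^2 .$$

For an unvisited row, put $h_y=0$. The price of the weights is

$$B(y)=\sum_{e=((s,a),x)}\max\{y(s),y(x)\}\,c(X_e)+2\ln|\mathcal S|\sum_{x\in\mathcal S_\circ}y(x)+2\ln(6/\delta)\,y(u).$$

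We use two recursions. In both, $r$ ranges over the rows permitted at the live state $s$, and the zero accounts for HALT:

$$W^y_k(s)=\max\Big\{0,\ \max_r\sup_{q\in\mathcal C_r}\big[\langle q,W^y_{k-1}\rangle-h_y(r,q)\big]\Big\}, \tag{2}$$

$$J^w_k(s)=\max\Big\{0,\ \max_r\sup_{q\in\mathcal C_r}\big[w_r+\langle q,J^w_{k-1}\rangle\big]\Big\}. \tag{3}$$

The boundary values are $W^y_0=\mathbf 1_u$, $W^y_k(u)=1$ and $W^y_k(\bot)=0$. The function $J^w_k$ vanishes for $k=0$ and on $\{u,\bot\}$.

Recursion (2) is robust value iteration [14] in which nature pays for departing from the data. Recursion (3) bounds the expected total of a row reward $w\ge0$. The *certified leverage* is

$$\bar\kappa=\max_{r:N_r>0}\frac{J_T^{\mathbf 1_r}(s_0)}{N_r},$$

with an empty maximum equal to zero. It bounds how often a controller can use a row, relative to how often that row was logged. The certificate is

$$\bar V=\inf_{y\in\mathcal Y}\big[W^y_T(s_0)+\bar\kappa\,B(y)\big]. \tag{4}$$

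**Proposition 1 (Computation).** The objective in (4) is convex in $y$. Its infimum can be approximated to any additive accuracy in time polynomial in $|\mathcal S|$, $|\mathcal A|$, $T$ and the bit lengths of the data and the accuracy.

### C. The certificate

For a given shield and horizon, define the risk levels and the complexity

$$A_j=\{x\in\mathcal S_\circ:V^\star_T(x)>2^{-j}\},\qquad I=\sum_{j\ge1}\sqrt{2^{-j}\,b(A_j)}. \tag{5}$$

The algorithm does not need to know these sets.

**Theorem 1 (Pooled controller-agnostic safety).** Under Assumptions 1 and 2, on the event $E$, the following hold simultaneously for every log length, shield, horizon and live start state.

(a) Every admissible controller reaches $u$ within $T$ steps with probability at most $\bar V$. That is, $V^\star\le\bar V$.

(b) If the shield permits only rows that appear in the log, then

$$\sqrt{\bar V}\ \le\ \sqrt{V^\star}+9\sqrt{\bar\kappa}\;I. \tag{6}$$

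Both statements remain true if the $\mathcal C_r$ are replaced by smaller sets that contain $P_r$.

The last sentence lets us intersect $\mathcal C_r$ with candidate supports, or with the sets of [1] or [3], adding their failure probability to $\delta$. Taking $y=0$ in (4) then shows that $\bar V$ is never larger than the certificate of those methods.

Bound (6) says that the excess is $O(\sqrt{V^\star\bar\kappa I^2}+\bar\kappa I^2)$. Summing geometric series in (5) gives three useful cases.

- Always $I\le2.5\sqrt{b(\mathcal S_\circ)}$, so the dimension is at most the size of the model, up to logarithms.
- If the risk is at most $v$ from every live state, then
$$I\le2.5\sqrt{b(\emptyset)}+3.5\sqrt{v\,b(\mathcal S_\circ)}.$$
Apart from $2\ln(6/\delta)$, the budget $b(\emptyset)$ counts only the rows at which a failure was logged. The rest of the model is discounted by $v$.
- If the number of states and observed edges at risk level $j$ grows polynomially in $j$, then $I^2$ is logarithmic in the size of the model and the log.

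It remains to relate $\bar\kappa$ to the true system. Let $G_r(s)$ be the largest expected number of uses of $r$ in $T$ steps from $s$, over admissible controllers and under $P$. With $r$ ranging over permitted rows, put

$$\kappa=\max_r\frac{G_r(s_0)}{N_r},\qquad \kappa_+=\max_{s\in\mathcal S_\circ}\max_r\frac{G_r(s)}{N_r},\qquad d=\sum_r d_r .$$

**Proposition 2 (Leverage and worst-case rate).** In the setting of Theorem 1(b), $\bar\kappa\le T/\min_rN_r$. If $\kappa_+d\le1/80$, then $\bar\kappa\le4\kappa$. In all cases,

$$\sqrt{\bar V}\le\sqrt{V^\star}+7\sqrt{T\max_r d_r/N_r}. \tag{7}$$

The condition $\kappa_+d\le1/80$ does not involve the risk to be certified. Inequality (7) is of a known type [5], [7]. We include it because it shows that even $y=0$ lowers the factor $T$ of [1] to $\sqrt T$, up to logarithms.

Pooling also weakens the main modeling assumption.

**Corollary 1 (Partially Markov abstractions).** Fix $A_0\subseteq\mathcal S_\circ$. Replace Assumption 2 by the requirement that each edge in $\mathcal E(A_0)$ has a conditional probability that depends only on that edge. Take $\mathcal C_r=\Delta(\mathcal S)$, and restrict (4) to weights that vanish on $\mathcal S_\circ\setminus A_0$. Then, with probability at least $1-\delta$, the bound in Theorem 1(a) holds for all admissible controllers, shields, horizons, starts and log lengths.

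For $A_0=\emptyset$, only the one-step probability of harm must be determined by the row. The remaining dynamics may depend on the history arbitrarily.

## IV. Shield Synthesis

The event $E$ does not refer to a shield. One may therefore search over shields and keep collecting logs until the target is met.

**Corollary 2 (Data-dependent synthesis).** On $E$:

(a) Any shield with $\bar V\le\varepsilon$ has $V^\star\le\varepsilon$, however and whenever it was chosen.

(b) Forbidding an action never increases $\bar V$.

(c) Suppose a shield permits only logged rows and satisfies $V^\star\le\varepsilon/2$, $\kappa_+d\le1/80$ and $\kappa\le C/M$. It is certified at level $\varepsilon$ whenever $M\ge4000\,CI^2/\varepsilon$.

By (b), a greedy removal of actions as in [1] can use (4) as its test. In (c), $M$ may be read as the number of logged episodes. Then $C$ bounds the ratio of a controller's use of a row to its average use per logged episode. The horizon does not enter the threshold for $M$ except through $C$ and the risk levels.

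## V. Lower Bounds

### A. Row-wise sets

Consider a chain of $R$ live states, each with one row, and take $T=R$. Each row leads to $u$ with an unknown probability in $(0,1)$, and otherwise to the next state. The state after the last is $\bot$. The shield permits everything, and these supports are known.

**Proposition 3 (Cost of row-wise sets).** Suppose the log consists of $N$ episodes, none of which fails.

(a) Any nonrandomized product set that contains the kernel with probability at least $1-\delta$ has robust value at least $1-\delta^{R/N}$.

(b) Any nonrandomized certificate valid with probability at least $1-\delta$ is at least $1-\delta^{1/N}$.

(c) With $\mathcal C_r$ restricted to the known supports, $\bar V\le4\ln(6/\delta)/N$.

For example, take $R=1000$, $N=10^5$ and $\delta=0.05$. The certificate of [1] exceeds $0.999$. Every row-wise method, including those of [3], gives at least $0.029$. Ours gives less than $0.0002$.

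### B. All certificates

The sum (5) is necessary for every distribution of transitions among the risk levels, up to a logarithm.

**Theorem 2 (Near-optimality).** Let $\delta\le1/7$, let $m_1,\dots,m_K$ be positive integers, and put

$$I_0=\sum_{j=1}^K\sqrt{2^{-j}m_j}.$$

Let $N\ge2^KI_0^2$ be a multiple of $2^K$. There are a family of kernels, a family of shields, a start state and a fixed logging design such that the following hold with $T=2K$.

(a) For every kernel and shield in the families, $1/N\le\kappa\le1.14/N$ and
$$I\le C_0\sqrt{\ln(|\mathcal S|N/\delta)}\;I_0,$$
where $C_0$ is an absolute constant.

(b) Let $U(\mathcal D)$ be any certificate that, under each of these kernels, bounds $V^\star(\mathcal D)$ for all these shields at once with probability at least $1-\delta$. Then under some kernel in the family, with probability at least $1/7$, some shield satisfies
$$\sqrt{U(\mathcal D)}\ge\sqrt{V^\star(\mathcal D)}+\sqrt\kappa\,I_0/150 .$$

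For large $N$, Proposition 2 gives $\bar\kappa\le4\kappa$ on these instances. Theorems 1 and 2 then differ only by a constant times $\sqrt{\ln(|\mathcal S|N/\delta)}$.

## VI. Conclusion and Future Work

The cost of certifying all controllers and all shields from one log is governed by the transitions near harm. Certificate (4) adapts to this structure without being told where it lies, and it retains the uniformity of [1] under weaker hypotheses.

The optimality proved here is worst-case for each risk profile and concerns certificates valid for all shields. A shield fixed in advance, or a particular kernel, may admit a smaller bound. We have not optimized constants or run experiments. It remains open whether the logarithmic gap can be closed and whether the condition $\kappa_+d\le1/80$ can be relaxed.

## Appendix: Proofs

### Proof of Lemma 1

Fix a set $\mathcal E$ of edges. For $e=(r,x)$ write $\lambda_e=N_rP_r(x)$. For constants $z_e>0$, consider the process

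$$\prod_{e\in\mathcal E}z_e^{X_e}\exp\big(-(z_e-1)\lambda_e\big).$$

When row $r$ is executed, it is multiplied by a factor with conditional mean $(1+\alpha)e^{-\alpha}\le1$, where

$$\alpha=\sum_{x:(r,x)\in\mathcal E}P_r(x)(z_{(r,x)}-1).$$

It is therefore a nonnegative supermartingale starting at one. Integrate each $z_e$ independently against the density $2e^{-2z}$. This gives the supermartingale $\prod_{e\in\mathcal E}Z(\lambda_e,X_e)$, where

$$Z(\lambda,X)=\frac{2e^{\lambda}X!}{(\lambda+2)^{X+1}} .$$

We claim that

$$(\sqrt\lambda-\sqrt X)^2\le2\ln Z(\lambda,X)+c(X). \tag{8}$$

For $X=0$, this follows from $\ln Z=\lambda-\ln(1+\lambda/2)\ge\lambda/2$.

For $X\ge1$, put $Y=X+1$ and $\mu=\lambda+2$. Stirling's inequality gives $X!\ge\sqrt{2\pi/Y}\,(Y/e)^Y$. Using also $\ln t\le2(\sqrt t-1)$, we get

$$\ln Z\ge\mu-Y-Y\ln\frac\mu Y-\frac{\ln Y}2-0.4\ \ge\ (\sqrt\mu-\sqrt Y)^2-\frac{\ln Y}2-0.4 .$$

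Both $\sqrt\mu-\sqrt\lambda$ and $\sqrt Y-\sqrt X$ lie in $[0,\sqrt2]$. Hence $(\sqrt\lambda-\sqrt X)^2\le2(\sqrt\mu-\sqrt Y)^2+4$, and (8) follows.

Ville's inequality [15] states that a nonnegative supermartingale starting at one ever exceeds $1/\beta$ with probability at most $\beta$. So with probability at least $1-\beta$, at every log length,

$$\sum_{e\in\mathcal E}g_e\le\sum_{e\in\mathcal E}c(X_e)+2\ln(1/\beta).$$

Apply this to each $\mathcal E(A)$ with $\beta=\delta|\mathcal S|^{-|A|}/6$. These probabilities sum to at most $\delta/2$, because $\sum_A|\mathcal S|^{-|A|}\le(1+1/|\mathcal S|)^{|\mathcal S|}<3$. Apply it also to the edges of each row with $\beta=\delta/(2R)$. A union bound completes the proof. ∎

### Two consequences

For $y\in\mathcal Y$ and $0\le z<y(u)$, let $A(z)=\{x\in\mathcal S_\circ:y(x)>z\}$. An edge with endpoints $s,x$ belongs to $\mathcal E(A(z))$ exactly when $z<\max\{y(s),y(x)\}$. Thus, on $E$,

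$$\sum_rN_rh_y(r,P_r)\le\int_0^{y(u)}\sum_{e\in\mathcal E(A(z))}g_e\,dz\le\int_0^{y(u)}b(A(z))\,dz=B(y). \tag{9}$$

Next, induction in (3) shows that $J^w_k$ is subadditive and positively homogeneous in $w\ge0$, and does not depend on the rewards of forbidden rows. If $w$ vanishes on unvisited rows, then

$$J^w_T(s_0)\le\sum_rw_rJ^{\mathbf 1_r}_T(s_0)\le\bar\kappa\sum_rN_rw_r. \tag{10}$$

### A one-step inequality

The next lemma uses concavity to absorb the first-order effect of changing a row. This prevents an error from accumulating at every step.

**Lemma 2.** Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing with $\int_0^1dt/\omega(t)\le1$. For $\eta\in(0,1]$, put

$$\varphi(v)=v+\eta\int_0^1\frac{\min\{v,t\}}{\omega(t)}\,dt .$$

Then $v\le\varphi(v)\le(1+\eta)v$ and $1\le\varphi'\le2$. For distributions $p,q$ and any $V:\mathcal S\to[0,1]$, with $m=\langle p,V\rangle$,

$$\langle q,\varphi(V)\rangle\le\varphi(m)+\frac{10}\eta\sum_x\omega\big(\max\{V(x),m\}\big)\,(\sqrt{q_x}-\sqrt{p_x})^2 .$$

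*Proof.* The first claims follow from $\varphi(0)=0$ and $\varphi'(v)=1+\eta\int_v^1dt/\omega(t)$.

Write $f_x=V(x)-m$, $\omega_x=\omega(\max\{V(x),m\})$ and $\zeta_x=\sqrt{q_x}-\sqrt{p_x}$. Monotonicity gives $t/\omega(t)\le\int_0^t dv/\omega(v)\le1$ for $t>0$. Therefore $|f_x|\le\omega_x$. States with $\omega_x=0$ have $f_x=0$ and can be omitted below.

Since $\varphi''=-\eta/\omega$ almost everywhere, Taylor's formula gives

$$\varphi(V(x))\le\varphi(m)+\varphi'(m)f_x-\frac{\eta f_x^2}{2\omega_x}.$$

Average this under $q$. Using $\sum_xp_xf_x=0$ and $q_x-p_x=2\zeta_x\sqrt{q_x}-\zeta_x^2$, we obtain

$$\langle q,\varphi(V)\rangle-\varphi(m)\le\sum_x\Big[4|\zeta_x|\sqrt{q_x}\,|f_x|-\frac{\eta q_xf_x^2}{2\omega_x}+2\zeta_x^2|f_x|\Big].$$

The first two terms in the bracket total at most $8\omega_x\zeta_x^2/\eta$. The third is at most $2\omega_x\zeta_x^2$. ∎

### Proof of Theorem 1

Work on $E$ and fix the log length, shield, horizon and start.

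*(a)* Fix $y\in\mathcal Y$ and an admissible controller. Put $w_r=h_y(r,P_r)$, and assign zero reward to HALT and to steps from absorbing states. Let $s_t$ and $r_t$ be the state and row at deployment step $t$. Since $P_r\in\mathcal C_r$, recursion (2) makes

$$W^y_{T-t}(s_t)-\sum_{i<t}w_{r_i}$$

a supermartingale. Likewise, (3) bounds the expectation of $\sum_{i<T}w_{r_i}$ by $J^w_T(s_0)$. Hence, by (9) and (10),

$$\Pr[s_T=u]\le W^y_T(s_0)+J^w_T(s_0)\le W^y_T(s_0)+\bar\kappa B(y).$$

Taking the infimum over $y$ proves (a).

*(b)* We exhibit good weights. Put

$$a_j=I\sqrt{2^{-j}/b(A_j)},\qquad \omega(t)=\sum_{j\ge1}a_j\mathbf 1[t>2^{-j}],\qquad \Omega(x)=\omega(V^\star_T(x)).$$

The series converges because $b(A_j)\ge2\ln6$. Since $\omega\ge a_j$ on $(2^{-j},2^{1-j}]$,

$$\int_0^1\frac{dt}{\omega(t)}\le\sum_{j\ge1}\frac{2^{-j}}{a_j}=1 .$$

Moreover, $\Omega\in\mathcal Y$ and $B(\Omega)=\sum_ja_jb(A_j)=I^2$.

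Fix $\eta\in(0,1]$, let $\varphi$ be as in Lemma 2, and take $y=40\Omega/\eta$. Consider a permitted row $r=(s,a)$ and $1\le k\le T$. We have

$$V^\star_{k-1}(x)\le V^\star_T(x),\qquad m:=\langle P_r,V^\star_{k-1}\rangle\le V^\star_k(s)\le V^\star_T(s).$$

So the weight of $x$ in Lemma 2 is at most $\Omega(s)+\Omega(x)$. Also,

$$\big(\sqrt{q_x}-\sqrt{P_r(x)}\big)^2\le2\Big(\sqrt{q_x}-\sqrt{\widehat P_r(x)}\Big)^2+2\Big(\sqrt{P_r(x)}-\sqrt{\widehat P_r(x)}\Big)^2 .$$

Lemma 2 therefore gives, for every $q$,

$$\langle q,\varphi(V^\star_{k-1})\rangle-h_y(r,q)\le\varphi(V^\star_k(s))+h_y(r,P_r). \tag{11}$$

With $w_r=h_y(r,P_r)$, we claim that

$$W^y_k\le\varphi(V^\star_k)+J^w_k\qquad(0\le k\le T).$$

This holds for $k=0$ and at the absorbing states, since $\varphi(1)\ge1$. At a live state, insert the claim for $k-1$ into (2), then apply (11) and (3).

By (9) and (10),

$$\bar V\le\varphi(V^\star)+2\bar\kappa B(y)\le(1+\eta)V^\star+\frac{80\,\bar\kappa I^2}{\eta}.$$

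For $V,\xi\ge0$,

$$\inf_{0<\eta\le1}\big[(1+\eta)V+\xi/\eta\big]\le(\sqrt V+\sqrt\xi)^2. \tag{12}$$

Indeed, take $\eta=\sqrt{\xi/V}$ if $0<\xi\le V$, take $\eta=1$ if $\xi>V$, and let $\eta\to0$ if $\xi=0$. Since $\sqrt{80}<9$, this proves (6).

The only property of $\mathcal C_r$ used in either part is that it contains $P_r$. ∎

### Proof of Proposition 1

The penalty $h_y$ is linear in $y$. By induction, $W^y_k(s)$ is a supremum of convex functions of $y$, so it is convex. The function $B$ is convex by its definition.

Both $h_y(r,\cdot)$ and $H^2(\cdot,\widehat P_r)$ are convex in $q$. Thus evaluating (2) takes at most $TR$ concave maximizations over explicit convex sets. Computing $\bar\kappa$ takes at most $TR^2$ linear maximizations over the same sets.

If $s_0$ permits no visited row, then $y=0$ is optimal, with value zero or one. Otherwise $1/\max_rN_r\le\bar\kappa\le T$. The objective is at most one at $y=0$ and at least $\bar\kappa\,y(u)$ everywhere. So we may restrict to $y(u)\le\max_rN_r$. The Lipschitz constant of the objective in the maximum norm is at most $2T+Tb(\mathcal S_\circ)$. The ellipsoid method for a Lipschitz convex function with an approximate evaluation oracle [16] now applies. ∎

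### Proof of Proposition 2

The first claim holds because $J^{\mathbf 1_r}_T\le T$. For the others, note that on $E$ every $q\in\mathcal C_r$ satisfies $H^2(q,P_r)\le4d_r/N_r$. We use Lemma 2 with $\omega\equiv1$.

For (7), that lemma and induction give

$$W^0_T(s_0)\le(1+\eta)V^\star+\frac{40\,T}{\eta}\max_r\frac{d_r}{N_r}.$$

Apply (12).

For the leverage, fix a permitted row $\rho$ and let $\Gamma=\max_sG_\rho(s)\ge1$. Let $U_k(s)\in[0,1]$ be the largest expected number of uses of $\rho$ in $k\le T$ steps from $s$, divided by $\Gamma$. For each permitted $r=(s,a)$,

$$U_k(s)\ge\mathbf 1[r=\rho]/\Gamma+\langle P_r,U_{k-1}\rangle .$$

Take $\eta=1$. Since $\varphi'\ge1$, Lemma 2 gives, for $q\in\mathcal C_r$,

$$\mathbf 1[r=\rho]/\Gamma+\langle q,\varphi(U_{k-1})\rangle\le\varphi(U_k(s))+40d_r/N_r .$$

Let $w_r=40d_r/N_r$ on permitted rows and $w_r=0$ elsewhere. Induction yields $J_k^{\mathbf 1_\rho}/\Gamma\le\varphi(U_k)+J^w_k$. By (10),

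$$J_T^{\mathbf 1_\rho}(s_0)\le2G_\rho(s_0)+40\,\Gamma\,\bar\kappa\,d .$$

Divide by $N_\rho$ and maximize over $\rho$ to get $\bar\kappa\le2\kappa+40\kappa_+d\,\bar\kappa$. If $\kappa_+d\le1/80$, this gives $\bar\kappa\le4\kappa$. ∎

### Proof of Corollary 1

The supermartingale for $\mathcal E(A)$ uses only the probabilities of edges in $\mathcal E(A)$. The budget inequality of Lemma 1 therefore holds for all $A\subseteq A_0$.

For the allowed weights, every level set $A(z)$ lies in $A_0$. Also, $h_y(r,q)$ depends only on the coordinates of $q$ belonging to $\mathcal E(A_0)$. It thus takes one value $w_r$ at all history-conditioned successor laws of row $r$, and (9) holds with these values. All those laws lie in $\mathcal C_r=\Delta(\mathcal S)$, so the proof of Theorem 1(a) applies unchanged. ∎

### Proof of Corollary 2

Part (a) is Theorem 1(a). For (b), forbidding an action cannot increase (2) or (3), and $B$ does not depend on the shield. For (c), Proposition 2 and (6) give

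$$\sqrt{\bar V}\le\sqrt{\varepsilon/2}+18\sqrt{\varepsilon/4000}<\sqrt\varepsilon. \qquad∎$$

### Proof of Proposition 3

Fix $p>0$ with $(1-p)^N>\delta$. Give one row hazard $p$, and give the others sufficiently small positive hazards. Under this kernel the failure-free log has probability greater than $\delta$. A valid nonrandomized method must therefore be correct for this kernel on that log.

A certificate must then be at least $p$. A product set must allow hazard $p$ in each of its factors, so it contains the kernel with hazard $p$ at every row. That kernel has risk $1-(1-p)^R$. Letting $p\uparrow1-\delta^{1/N}$ proves (a) and (b).

For (c), take $y=2\cdot\mathbf 1_u$. No failure was logged, so $h_y(r,q)=q_u$ and $B(y)=4\ln(6/\delta)$. Recursion (2) gives $W^y_k=0$ on live states. Each row can be used at most once, so $\bar\kappa=1/N$. ∎

### Proof of Theorem 2

*Construction.* Take gates $z_K,\dots,z_1$, with start $z_K$, and put $z_0=u$. Every live state has one action besides HALT. For $1\le j\le K$, set

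$$N_j=2^{j-K}N,\qquad \Delta_j=\tfrac18\sqrt{m_j/N_j}.$$

Then

$$\sum_j\Delta_j=\frac{2^{K/2}I_0}{8\sqrt N}\le\frac18. \tag{13}$$

Gate $z_j$ leads to one of $2m_j$ relay states, arranged in $m_j$ pairs. The two relays of a pair have probabilities $(1\pm\Delta_j)/(2m_j)$. The kernels in the family differ in which relay of each pair is the likelier one. Each of these relays leads surely to $z_{j-1}$.

Call the gate $z_j$, its relays and their outgoing edges *block* $j$. The log contains $N_j$ independent observations of each row in block $j$.

The shields in the family permit the action at every gate and at exactly one relay of each pair. If a shield permits the less likely relay in a fraction $f_j$ of the pairs of block $j$, then

$$V^\star=2^{-K}\prod_j(1+\Delta_j-2f_j\Delta_j). \tag{14}$$

*(a)* Each row of block $j$ is used at most once, with probability at most $e^{1/8}2^{j-K}$. The row at the start can be used with probability one. This gives $1/N\le\kappa\le e^{1/8}/N$.

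The risk from $z_j$ is at most $e^{1/8}2^{-j}$, and the risk from a relay is at most that of the gate it leads to. So the states of $A_i$, and the observed edges in $\mathcal E(A_i)$, lie in blocks $j\le i+1$. Block $j$ has at most $3m_j$ states and $4m_j$ observed edges. Thus, for an absolute constant $C_1$,

$$b(A_i)\le C_1\ln(|\mathcal S|N/\delta)\sum_{j\le\min\{i+1,K\}}m_j .$$

Subadditivity of the square root gives

$$\sum_{i\ge1}2^{-i/2}\Big(\sum_{j\le\min\{i+1,K\}}m_j\Big)^{1/2}\le\sum_j\sqrt{m_j}\sum_{i\ge j-1}2^{-i/2}\le5I_0,$$

which proves (a).

*(b)* We use Assouad's argument [17]. Draw the kernel uniformly from the family. Swapping one pair in block $j$ changes the law of one gate observation by squared Hellinger distance

$$m_j^{-1}\big(\sqrt{1+\Delta_j}-\sqrt{1-\Delta_j}\big)^2\le2\Delta_j^2/m_j .$$

Squared Hellinger distance is subadditive over independent observations, and total variation is at most $H$. The two laws of the whole log are therefore within total variation $\sqrt{1/32}<1/4$. Consequently, any rule misidentifies the likelier relay of a given pair with probability at least $3/8$.

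Let $\widehat{\mathcal D}$ maximize $U$ over the family of shields, and let $f_j$ be its error fractions. The variable

$$F=\frac{\sum_jf_j\Delta_j}{\sum_j\Delta_j}\in[0,1]$$

has mean at least $3/8$. Hence $\Pr[F\ge1/8]\ge2/7$.

Let $V_{\max}\le e^{1/8}2^{-K}$ be the value of (14) when every $f_j$ is zero. Whenever $U$ is valid for all shields, $U(\widehat{\mathcal D})\ge V_{\max}$. With probability at least $2/7-\delta\ge1/7$, both this inequality and $F\ge1/8$ hold.

By (13), any subproduct of the factors in (14) is at least $7/8$. Telescoping the product therefore gives, on that event,

$$V_{\max}-V^\star(\widehat{\mathcal D})\ge2^{-K}\cdot\tfrac78\sum_j2f_j\Delta_j\ge\frac{2^{-K/2}I_0}{64\sqrt N}.$$

Divide by $2\sqrt{V_{\max}}$ and use $\kappa\le e^{1/8}/N$:

$$\sqrt{U(\widehat{\mathcal D})}-\sqrt{V^\star(\widehat{\mathcal D})}\ge\frac{\sqrt\kappa\,I_0}{128\,e^{1/8}}\ge\frac{\sqrt\kappa\,I_0}{150}.$$

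This event has probability at least $1/7$ on average over the kernels, so it does under at least one of them. ∎
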